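# WHICH EXPLORATION NOISE CAN BE SWITCHED OFF? LAPLACE PERTURBATIONS FOR LEARNING DETERMINISTIC POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deterministic controllers are commonly trained with noise and deployed without it. Existing bounds on the resulting loss need Lipschitz constants and vanish only with the noise scale. We determine the noise laws for which an optimized controller loses nothing. Call a parameter a *statewise local optimum* if no small change of it, applied on any set of states, raises the explored return.

First, we prove that under step-wise multivariate Laplace perturbations, the deterministic return at every such parameter is at least the explored return. This holds at any noise scale, in every Markov Decision Process (MDP) whose expected rewards are continuous at that parameter, including chaotic deterministic systems. Second, Laplace laws, possibly skewed or degenerate, are the only laws with this property. For every other law, including the Gaussian, switching off the noise can lower the normalized return from nearly 1 to nearly 0 in a smooth MDP. At statewise global optima, the safe laws are exactly those of a Lévy process stopped at an exponential time.

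Finally, drawing the noise variance once per episode, we give an algorithm for arbitrary measurable MDPs. With $d$ parameters and mean horizon $\bar H$, it uses $\tilde O(d^2\bar H^3\varepsilon^{-5})$ episodes to find an approximately stationary point of its explored objective that loses at most $\varepsilon+\Xi$ at deployment. The residual $\Xi$ is zero for time-indexed controllers and for episode-based exploration. For stationary controllers with a perturbed linear layer, it is bounded in terms of feature coherence.

## 1 INTRODUCTION

In continuous control, the policy that is trained is often not the policy that is used. Noise is added so that the learner can estimate a gradient, and it is removed at deployment. The practice rests on the belief that, once training has converged, removing the noise does no harm.

**Action-based exploration** perturbs the output of a controller $\mu_\theta$. **Episode-based parameter exploration** perturbs $\theta\in\mathbb R^d$ once per episode (Sehnke et al., 2010; Salimans et al., 2017). **Parameter step-based exploration (PSBE)** draws a new perturbation at every step. It is analyzed by Anonymous (2027), the starting point of this work. That paper shows that the explored objective is differentiable in any MDP. Its deployment guarantees, however, need a transition density whose logarithm is Lipschitz in the action, which deterministic simulators do not have.

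Existing theory treats deployment as a small perturbation. At noise scale $\sigma$, the loss is $O(\sqrt d\,\sigma)$ in Lipschitz MDPs (Montenegro et al., 2024; Anonymous, 2027) and $O(d\sigma^2)$ in smooth ones (Anonymous, 2027). Zeroth-order analyses likewise assume regularity and let the noise vanish (Vemula et al., 2019; Kumar et al., 2020). Under chaotic dynamics the objective need not be Lipschitz (Wang et al., 2023). Convergence does not by itself help: Lehman et al. (2018) observed a Gaussian search distribution centering itself on a low-reward hole.

We show that this failure depends on the shape of the noise. Replace the perturbation $\sigma u$, with $u\sim\mathcal N(0,I_d)$, by
$$\sigma\sqrt\omega\,u,\qquad \omega\sim\mathrm{Exp}(1).$$
The covariance is unchanged, but the explored problem now obeys a maximum principle.

**Contributions.** All returns are normalized to $[0,1]$.

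- **No deployment loss at a fixed noise scale.** With Laplace noise, deployment cannot lower the return of a statewise local optimum. The only regularity needed is continuity at that parameter, with no modulus (Theorem 3). For episode-based exploration, an ordinary local maximum suffices (Corollary 4).
- **A complete classification.** We identify all step-wise i.i.d. noise laws that are safe at statewise local optima, and all that are safe at statewise global optima. Every other law can lose almost the whole return (Theorem 6).
- **A finite-sample guarantee without regularity.** A variant of PSBE finds, in polynomially many episodes, an approximately stationary parameter that loses at most $\varepsilon+\Xi$ at deployment (Theorem 8). Proposition 2 gives the cases in which $\Xi$ is zero or small.

The analytic ingredients are classical. They are the maximum principle for Lévy generators (Courrège, 1965; Berg & Forst, 1975), geometric infinite divisibility (Klebanov et al., 1984; Kotz et al., 2001), and the inversion of Laplace smoothing by a second derivative (Stefanski & Carroll, 1990). Our algorithm follows the pattern of perturbed gradient descent (Jin et al., 2017). We know of no earlier use of the maximum principle to justify deterministic deployment.

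Our benchmark is the explored return, as in the smoothed benchmarks of Krishnamurthy et al. (2020). We do not claim stationarity of the deterministic objective, which may have no gradient. The difference between the best explored and the best deterministic return also remains.

## 2 PRELIMINARIES

### 2.1 Markov Decision Process

Let $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma,P_0)$ have standard Borel state and action spaces, a measurable reward $r\in[0,1]$, and discount $\gamma\in(0,1)$. The kernel $P$ may be deterministic. A controller is a measurable map $(\theta,s)\mapsto\mu_\theta(s)$.

For a policy $\pi$, set $J(\pi)=(1-\gamma)\mathbb E\sum_t\gamma^t r(s_t,a_t)$. Let $V^\pi,Q^\pi$ be its unnormalized value functions and $d^\pi$ its normalized discounted state distribution. The performance difference lemma (Kakade & Langford, 2002) states that
$$J(\pi')-J(\pi)=\mathbb E_{s\sim d^{\pi'},\,a\sim\pi'(\cdot|s)}\big[Q^\pi(s,a)-V^\pi(s)\big].\tag{1}$$

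### 2.2 Problem Formulation and Core Idea

For a probability law $\nu$ on $\mathbb R^d$, the explored policy $\pi^{\theta,\nu}$ plays $\mu_{\theta+x_t}(s_t)$, where the $x_t$ are i.i.d. with law $\nu$. We write $J_\nu(\theta)$ for its return and $J_D(\theta)$ for the return of $\mu_\theta$. Action noise is the special case $\mu_\theta(s)=\mu(s)+\theta$.

Throughout, $u$ is standard Gaussian, $\omega\sim\mathrm{Exp}(1)$, and $\zeta$ has the law of $\sqrt\omega\,u$. Distinct noise variables are independent.

**Definition 1.** Let $(X_t)_{t\ge0}$ be a Lévy process in $\mathbb R^d$, independent of $\omega$. The law $\nu$ of $X_\omega$ is a *resolvent law*. It is a *Laplace law* if $X$ is a Brownian motion with drift, that is, if $\nu$ is the law of $b\omega+\sqrt\omega\,\Sigma^{1/2}u$ for some $b\in\mathbb R^d$ and $\Sigma\succeq0$. For $p\in(0,1]$, the *reduced noise* $\nu_p$ is the law of $X_{p\omega}$.

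The main example is the law of $\sigma\zeta$, for which $\nu_p$ is the law of $\sqrt p\,\sigma\zeta$.

Fix $\theta$, and let $Q,V$ be the value functions of $\pi^{\theta,\nu}$. The advantage of centering the noise at $\vartheta$ for one step is
$$A(s,\vartheta)=\mathbb E_{x\sim\nu}\,Q\big(s,\mu_{\vartheta+x}(s)\big)-V(s).$$
Thus $A(s,\theta)=0$ and $|A|\le1/(1-\gamma)$. Let $d_p$ be the state distribution of $\pi^{\theta,\nu_p}$. The following identities are proved in Appendix A.

**Proposition 1.** *For every resolvent law $\nu$, every $\theta$ and every $p\in(0,1]$,*
$$\nu=p\,\nu_p+(1-p)\,\nu_p*\nu,\tag{2}$$
$$J_{\nu_p}(\theta)-J_\nu(\theta)=-\frac{1-p}{p}\,\mathbb E_{s\sim d_p,\;y\sim\nu_p}\,A(s,\theta+y).\tag{3}$$

**Key Insight: A Deployment Loss Reveals a Training Gain.** By (3), reducing the noise can hurt only if moving its center to a random nearby point has positive advantage. The one-step case shows why. For a smooth $q$ with bounded derivatives, $w(\theta)=\mathbb E\,q(\theta+\sigma\zeta)$ satisfies
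$$q=w-\tfrac{\sigma^2}{2}\Delta w$$
exactly. At a local maximum of $w$ we have $\Delta w\le0$, and so $q\ge w$. Undoing Gaussian smoothing involves higher derivatives, whose signs a maximum does not control.

### 2.3 Episodic Training with a Random Variance

For the finite-sample result, an episode has $H\ge1$ steps and a return $R\in[0,1]$ that is any measurable function of its trajectory. The horizon is either fixed, or geometric and independent of everything else. Its mean is $\bar H$. Taking $\Pr(H=h)=(1-\gamma)\gamma^{h-1}$ and $R=r(s_{H-1},a_{H-1})$ recovers the discounted problem.

Let $G(\theta,v)$ be the expected return of Gaussian PSBE, which plays $\mu_{\theta+\sqrt v\,u_t}(s_t)$, and let $J_D(\theta)=G(\theta,0)$. We keep a fresh $u_t$ at every step and draw the variance once per episode. The explored objective is
$$W(\theta)=\mathbb E\,G(\theta,\tau+\sigma^2\omega).\tag{4}$$
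Apart from the small floor $\tau$, the whole noise sequence of an episode is one Laplace vector.

Given $\sigma>0$ and $\varepsilon,\delta\in(0,1)$, set
$$\begin{gathered}n=\Big\lceil\frac4\varepsilon\log\frac8\delta\Big\rceil,\qquad \lambda=\log\frac{16n}\delta,\qquad M=\frac{16\bar H\lambda\sqrt d}\varepsilon,\qquad \tau=\frac{\sigma^2}{M^4},\\ \ell=1+4\log M,\qquad \eta=\frac\sigma{M\ell},\qquad p=\frac{\eta^2}{\sigma^2},\qquad T=\Big\lceil\frac{16}{p\varepsilon}\Big\rceil\Big\lceil\log_2\frac8\delta\Big\rceil.\end{gathered}\tag{5}$$
A *candidate* near $\theta$ is a draw of $\theta+\eta\zeta+\sqrt\tau\,u$. Let $\bar J_D(\theta)$ be the mean of $J_D$ over candidates. The input $\Xi$ below is defined in Section 3.2.

**Algorithm 1 Laplace-PSBE**

Start at $\theta=\theta_0$ and repeat for at most $T$ rounds:

1. Estimate $\nabla W(\theta)$ by $\hat g$ to accuracy $\varepsilon/(8\sigma)$, and $W(\theta)-\bar J_D(\theta)$ by $\hat c$ to accuracy $\varepsilon/8$, with total failure probability at most $\delta/(8T)$.
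2. If $\sigma\|\hat g\|>\varepsilon/4$, set $\theta\leftarrow\theta+\sigma^2\hat g/(2\bar H\ell)$.
3. Otherwise, if $\hat c>\Xi+\varepsilon/4$, set $\theta\leftarrow\theta+\eta\zeta$ with a fresh $\zeta$.
4. Otherwise, draw $n$ candidates. Estimate their values of $J_D$ to accuracy $\varepsilon/16$, with total failure probability at most $\delta/8$. Return the one with the largest estimate.

If no round returns a parameter, return $\theta$. The estimators are specified in Appendix C.2.

## 3 FUNDAMENTAL ASSUMPTIONS

We work in two regimes. The first concerns a controller that has already been optimized. The second concerns Algorithm 1 and assumes neither continuity nor optimality.

### 3.1 Optimized Regime

Let $F_t(\vartheta_0,\dots,\vartheta_t)$ be the expected reward at time $t$ when each step $j$ uses the parameter $\vartheta_j$.

**Assumption 1** (Continuity at $\theta$)**.** Each $F_t$ is continuous at $(\theta,\dots,\theta)$.

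This holds under the Lipschitz assumptions of Anonymous (2027). By dominated convergence, it also holds when $s_{t+1}=f(s_t,a_t)$ and $f,r,\mu$ are continuous, however unstable the closed loop is. Discontinuities such as contacts are allowed if the deployed trajectory almost surely passes only through continuity points.

**Assumption 2** (Statewise Optimality with Radius $\rho\in(0,\infty]$)**.** For every $\vartheta$ with $\|\vartheta-\theta\|\le\rho$ and every measurable $B\subseteq\mathcal S$, the policy that centers the noise at $\vartheta$ on $B$ and at $\theta$ elsewhere has return at most $J_\nu(\theta)$.

We call such a $\theta$ a *statewise local optimum*, and a *statewise global optimum* if $\rho=\infty$. Let $J_\nu^*$ be the supremum of the explored return over all measurable state-dependent centers. If the controller class attains $J_\nu^*$, every maximizer of $J_\nu$ is a statewise global optimum. If each state has its own block of parameters, every local maximizer is a statewise local optimum.

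### 3.2 Agnostic Regime

Fresh noise at every step can do things that no fixed parameter can. Two quantities measure this advantage:
$$\chi=\sup_{\theta,\;v\ge\tau}\Big(-\mathbb E_{\theta,v}\Big[R\sum_{j<t<H}\langle u_j,u_t\rangle\Big]\Big)_+,\qquad \beta=\sup_\theta\Big(G(\theta,\tau)-\mathbb E J_D(\theta+\sqrt\tau\,u)\Big)_+.\tag{6}$$
Here $\mathbb E_{\theta,v}$ refers to Gaussian PSBE with variance $v$.

**Assumption 3.** The learner knows a number $\Xi\ge\ell\chi+\beta$.

The next proposition is proved in Appendix D.

**Proposition 2.** *The following hold in every measurable MDP.*

*(a) One may take $\Xi=0$ for time-indexed controllers, where $H$ is fixed and different steps read disjoint blocks of $\theta$. One may also take $\Xi=0$ for episode-based exploration of any controller, treating the episode as a single decision with $H=1$.*

*(b) Let $\mu_\theta(s)=g(s,\theta\phi(s))$, where $\theta\in\mathbb R^{m\times k}$, $\|\phi(s)\|=1$, and $g,\phi$ are measurable. Suppose that $\mathbb E_{\theta,v}\langle\phi(s_j),\phi(s_t)\rangle^4\le\iota^4$ for all $j<t$, all $\theta$ and all $v\ge\tau$. Then one may take $\Xi=9\ell m\bar H^2\iota$.*

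Part (a) includes a fixed network with a trainable action offset at each step. Part (b) is useful when the features met at different steps are nearly orthogonal.

## 4 MAIN THEORY

### 4.1 Performance Discrepancy Bounds

The proofs for this subsection are in Appendix A.

**Theorem 3** (No deployment loss)**.** *Let $\nu$ be a resolvent law, and let $\theta$ satisfy Assumption 2. For every $p\in(0,1]$,*
$$J_{\nu_p}(\theta)\ge J_\nu(\theta)-\frac{\nu_p\{y:\|y\|>\rho\}}{p(1-\gamma)}.\tag{7}$$
*If Assumption 1 also holds, and either $\rho=\infty$ or $\nu$ is a Laplace law, then*
$$J_D(\theta)\ge J_\nu(\theta).$$

The conclusion involves no dimension, horizon, noise scale or Lipschitz constant. At a statewise global optimum, (7) shows that the noise can be reduced to any positive level without loss, even if Assumption 1 fails.

**Corollary 4.** *Let $\nu$ be a Laplace law and $J^{\rm ep}_\nu(\theta)=\mathbb E_{x\sim\nu}J_D(\theta+x)$. For any controller class, if $\theta$ is a local maximizer of $J^{\rm ep}_\nu$ and $J_D$ is continuous at $\theta$, then $J_D(\theta)\ge J^{\rm ep}_\nu(\theta)$.*

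*Remark 1.* Suppose that the last conclusion of Theorem 3 applies to a maximizer $\theta$ of $J_\nu$. Then $J_D(\theta)\ge J_\nu(\theta')$ for every $\theta'$. So the deployed controller is nearly optimal as soon as *one* nearly optimal controller in the class tolerates the noise. Earlier bounds also need quantitative regularity at the learned controller.

The guarantee extends to approximate optima.

**Proposition 5.** *Let $\nu$ be a resolvent law, let $\theta$ be arbitrary, and set $\kappa_p=\sup_\vartheta\mathbb E_{s\sim d_p}A(s,\vartheta)$. Then*
$$J_{\nu_p}(\theta)\ge J_\nu(\theta)-\kappa_p/p.$$
*If $d_p\le CP_0$, then $\kappa_p\le C\,(J_\nu^*-J_\nu(\theta))/(1-\gamma)$.*

*Remark 2.* The number $\kappa_p$ is the in-class suboptimality of the usual actor objective, measured on the states visited at reduced noise. Take $\nu$ to be the law of $\sigma\zeta$. Suppose that a Lipschitz bound $|J_{\nu_p}(\theta)-J_D(\theta)|\le c\sqrt p$ holds with $c=L_J\sqrt d\,\sigma$, and that $\kappa_p\le\kappa$ for all $p$. Choosing $p=\min\{1,(\kappa/c)^{2/3}\}$ bounds the deployment loss by $2c^{2/3}\kappa^{1/3}$. This tends to zero with $\kappa$ while $\sigma$ stays fixed.

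### 4.2 Characterization of Safe Noise Laws

Theorem 3 cannot be extended to any other noise law, even approximately. The proof is in Appendix B.

**Theorem 6.** *Let $\nu$ be a probability law on $\mathbb R^d$, and let $\varepsilon>0$. In each case below there is a finite-state MDP, with controller $\mu_\theta\equiv\theta$ and a discount depending on $\nu$ and $\varepsilon$, in which*
$$J_\nu(0)\ge1-\varepsilon\qquad\text{and}\qquad J_D(0)\le\varepsilon.$$

*(a) If $\nu$ is not a resolvent law, $0$ can be made the unique maximizer of $J_\nu$ and a statewise global optimum.*

*(b) If $\nu$ is not a Laplace law, $0$ can be made a strict local maximizer of $J_\nu$ and a statewise local optimum.*

*The rewards do not depend on the action. Each transition probability is either identically zero or has a logarithm with bounded derivatives of every order in the action. In particular, Assumption 1 holds.*

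*Remark 3.* By the Lévy–Khintchine formula, the characteristic function of a resolvent law satisfies $1/|\hat\nu(\xi)|=O(1+\|\xi\|^2)$. Part (a) therefore applies to Gaussian noise and to uniform noise on a cube. For $d\ge2$, it also applies to independent Laplace coordinates. The coordinates must share one exponential variable.

### 4.3 Convergence Analysis of Laplace-PSBE

We first show that a deployment loss can be turned into training progress. The proofs are in Appendix C.

**Lemma 7** (Ascent by a random move)**.** *Under Assumption 3, for every $\theta$,*
$$W(\theta)-\mathbb EJ_D(\theta+\sqrt\tau\,u)\le\tfrac{\sigma^2}2\Delta W(\theta)+\Xi,\tag{8}$$
$$\mathbb EW(\theta+\eta\zeta)-W(\theta)\ge\frac p{1-p}\big(W(\theta)-\bar J_D(\theta)-\Xi\big).\tag{9}$$

**Theorem 8.** *Consider any measurable MDP and controller, and any $\sigma>0$. Under Assumption 3, Algorithm 1 uses $\tilde O(d^2\bar H^3\varepsilon^{-5})$ episodes. With probability at least $1-\delta$, its output satisfies*
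$$\sigma\|\nabla W(\hat\theta)\|\le\varepsilon\qquad\text{and}\qquad J_D(\hat\theta)\ge W(\hat\theta)-\Xi-\varepsilon.$$
*Moreover, $\mathbb EW(\hat\theta)\ge W(\theta_0)-\varepsilon-\delta$. The notation $\tilde O$ hides only absolute constants and logarithmic factors in $d,\bar H,1/\varepsilon,1/\delta$.*

*Remark 4.* In the cases of Proposition 2(a), keeping one full-size noise sample preserves the expected return under any noise law. The resulting parameter, however, need not be stationary or tolerate further noise. Theorem 8 gives a single parameter that keeps its explored return when the noise is removed. Example 1 shows that Gaussian noise admits no such guarantee.

## 5 EXAMPLES

**Example 1: Gaussian noise fails with a single state.** Let $\mu_\theta\equiv\theta$ and
$$r(a)=\Big(1-10\,\Big|\frac{\|a\|}{\sigma\sqrt d}-1\Big|\Big)_+.$$
For $x\ge0$ we have $|x-1|\le|x^2-1|$, and $\|u\|^2/d$ has variance $2/d$. Hence $G(0,\sigma^2)\ge1-15/\sqrt d$.

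Now let $\alpha=\|\theta\|^2/\sigma^2\ge0.81d$, which is necessary for $J_D(\theta)>0$. The variable $\|\theta/\sigma+u\|^2$ has mean $d+\alpha$ and variance $2d+4\alpha$. A positive reward requires it to be below $1.21d$, so Chebyshev's inequality gives
$$G(\theta,\sigma^2)\le\frac{2d+4\alpha}{(\alpha-0.21d)^2}\le\frac{15}d.$$
Thus every parameter with Gaussian explored return above $15/d$ has deterministic return zero. The Lipschitz constant of $r$ is $10/(\sigma\sqrt d)$, so the earlier $O(\sqrt d\,\sigma)$ loss is attained at the Gaussian optimum. At a Laplace optimum there is no loss.

Add to $r$ a distant, wide, continuous and compactly supported plateau of height $0.9$. For large $d$, every Gaussian maximizer still deploys at return zero. By Remark 1, every Laplace maximizer deploys at return at least $0.89$ once the plateau is wide enough.

**Example 2: The assumptions cannot simply be dropped.** Let $\mu_\theta\equiv\theta$. The MDP stores $a_0$ and, after the next action, enters an absorbing state with reward $\min\{1,C\|a_1-a_0\|\}$. Then $J_D\equiv0$. For any atomless noise, the explored return is constant in $\theta$ and tends to $\gamma$ as $C\to\infty$. So maximality within a restricted class cannot replace Assumption 2, and Theorem 8 needs the term $\Xi$.

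Some continuity is also needed in Theorem 3. Lowering a reward at a single action changes $J_D$ but not the return under atomless action noise.

## A APPENDIX A

### A.1 Proof of Proposition 1

Write $\mathbb Ee^{i\langle\xi,X_t\rangle}=e^{-t\psi(\xi)}$, where $\operatorname{Re}\psi\ge0$. Integrating over $\omega$ gives $\hat\nu_p=1/(1+p\psi)$. Identity (2) follows from
$$\frac p{1+p\psi}+\frac{1-p}{(1+p\psi)(1+\psi)}=\frac1{1+\psi}.$$

Fix $s$ and let $q_s(x)=Q(s,\mu_{\theta+x}(s))-V(s)$. Integrating $q_s$ against (2) gives
$$0=p\int q_s\,d\nu_p+(1-p)\int A(s,\theta+y)\,\nu_p(dy).$$
By (1), $J_{\nu_p}(\theta)-J_\nu(\theta)=\mathbb E_{s\sim d_p}\int q_s\,d\nu_p$. This proves (3). ∎

### A.2 Proof of Theorem 3 and Corollary 4

Fix $\vartheta$ and let $B=\{s:A(s,\vartheta)>0\}$. Let $\pi'$ center the noise at $\vartheta$ on $B$ and at $\theta$ elsewhere. By (1),
$$J(\pi')-J_\nu(\theta)=\mathbb E_{s\sim d^{\pi'}}A(s,\vartheta)_+.\tag{10}$$
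If $\|\vartheta-\theta\|\le\rho$, Assumption 2 forces $d^{\pi'}(B)=0$, so $\pi'$ almost surely never enters $B$. The policies $\pi'$ and $\pi^{\theta,\nu}$ agree until the first entry into $B$. Hence $\pi^{\theta,\nu}$ almost surely never enters it either.

By (2), $\nu_p\le\nu/p$. The law of $s_t$ under $\pi^{\theta,\nu_p}$ is therefore at most $p^{-t}$ times its law under $\pi^{\theta,\nu}$, and $d_p(B)=0$. We conclude that
$$\mathbb E_{s\sim d_p}A(s,\theta+y)\le0\qquad\text{whenever }\|y\|\le\rho.$$
For other $y$, this expectation is at most $1/(1-\gamma)$. Fubini's theorem and (3) give (7).

As $p\to0$, $\nu_p$ converges weakly to the point mass at zero. With $x_j$ i.i.d. of law $\nu_p$, Assumption 1 and dominated convergence give
$$J_{\nu_p}(\theta)=(1-\gamma)\sum_t\gamma^t\,\mathbb EF_t(\theta+x_0,\dots,\theta+x_t)\longrightarrow J_D(\theta).$$
If $\rho=\infty$, the error term in (7) is zero. If $\nu$ is a Laplace law, then $\nu_p$ has fourth moment $O(p^2)$, so the error term is $O(p)$ by Markov's inequality. Letting $p\to0$ proves the theorem.

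For Corollary 4, apply the theorem to the one-state MDP whose action is $\vartheta$ and whose reward is $J_D(\vartheta)$. Its explored return is $J^{\rm ep}_\nu$. Assumption 2 then means local maximality, and Assumption 1 means continuity of $J_D$ at $\theta$. ∎

### A.3 Proof of Proposition 5

The first claim follows from (3), since $\kappa_p\ge0$. For the second, use (10) and $d^{\pi'}\ge(1-\gamma)P_0$. For every $\vartheta$,
$$J_\nu^*-J_\nu(\theta)\ge(1-\gamma)\,\mathbb E_{P_0}A(s,\vartheta)_+\ge\frac{1-\gamma}C\,\mathbb E_{d_p}A(s,\vartheta).\qquad∎$$

## B APPENDIX B

### B.1 Proof of Theorem 6

Let $Kq(\theta)=\int q(\theta+x)\,\nu(dx)$ and $e_\xi(x)=e^{i\langle\xi,x\rangle}$, so that $Ke_\xi=\hat\nu(\xi)e_\xi$. Let $\mathcal T$ be the space of real-valued finite linear combinations of the $e_\xi$. Call $q\in\mathcal T$ a *global witness* if $Kq$ has a global maximum at $0$ and $q(0)<Kq(0)$. Define a *local witness* in the same way with a local maximum.

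**Step 1: If there is no global witness, $\nu$ is a resolvent law.** If $\hat\nu(\xi)=0$, then $q=-\cos\langle\xi,\cdot\rangle$ has $Kq\equiv0$ and is a witness. So $\hat\nu$ has no zeros, and $K$ is a bijection of $\mathcal T$.

Set $\psi=1/\hat\nu-1$. This function is continuous, with $\psi(0)=0$ and $\psi(-\xi)=\overline{\psi(\xi)}$. For $w=\sum_\xi w_\xi e_\xi\in\mathcal T$, define
$$\Lambda w=(K^{-1}w)(0)-w(0)=\sum_\xi w_\xi\,\psi(\xi).$$
The absence of a global witness means that $\Lambda w\ge0$ whenever $w$ has a global maximum at $0$.

Take any frequencies $\xi_j$ and complex numbers $c_j$ with $\sum_jc_j=0$. The function $w=-|\sum_jc_je_{\xi_j}|^2$ has a global maximum at $0$. Therefore
$$\sum_{j,k}c_j\overline{c_k}\,\psi(\xi_j-\xi_k)\le0.$$
By the theorems of Schoenberg and Bochner (Berg & Forst, 1975, §§7–8), a continuous Hermitian function that vanishes at $0$ and satisfies these inequalities is a Lévy exponent. That is, $e^{-t\psi}$ is the characteristic function of $X_t$ for some Lévy process $X$. Then $X_\omega$ has characteristic function $1/(1+\psi)=\hat\nu$.

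**Step 2: If there is no local witness, $\nu$ is a Laplace law.** Step 1 applies, and now $\Lambda w\ge0$ whenever $w$ has a local maximum at $0$.

Suppose that $w\in\mathcal T$ has zero gradient and zero Hessian at $0$. For every $t>0$, both functions $\pm w+t\sum_i\cos x_i$ have a local maximum at $0$. Letting $t\to0$ gives $\Lambda w=0$.

So $\Lambda$ vanishes on the common kernel of the finitely many functionals $\partial_iw(0)$ and $\partial_i\partial_jw(0)$, and is a real linear combination of them. Evaluating it on sines and cosines gives
$$\psi(\xi)=\tfrac12\xi^\top\Sigma\xi-i\langle b,\xi\rangle$$
for a real vector $b$ and a real symmetric matrix $\Sigma$. Since $\operatorname{Re}\psi\ge0$, we have $\Sigma\succeq0$. Thus $X$ is a Brownian motion with drift.

**Step 3: Making the maximum strict.** By Steps 1 and 2, there is a global witness $q$ in case (a) and a local witness $q$ in case (b). Let $h(\theta)=\mathbb E_{x\sim\nu}e^{-\|\theta-x\|^2/2}$. Then
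$$Kh(\theta)=\mathbb E_u\big[|\hat\nu(u)|^2\cos\langle u,\theta\rangle\big].$$
This has its unique global maximum at $0$, because $\hat\nu$ is nonzero near the origin.

Add a small positive multiple of $h$ to $q$, and then apply an increasing affine map to its values. We obtain $q:\mathbb R^d\to[1/4,3/4]$, with bounded derivatives of every order, such that $q(0)<Kq(0)$. The origin is the unique global maximizer of $Kq$ in case (a), and a strict local maximizer in case (b).

**Step 4: Amplification over the horizon.** Choose $c$ with $q(0)<c<Kq(0)$. The states are the pairs $(t,k)$ with $0\le k\le t\le N$, and the initial state is $(0,0)$. For $t<N$ the reward is zero, and action $a$ leads to $(t+1,k+1)$ with probability $q(a)$ and to $(t+1,k)$ otherwise. Each state $(N,k)$ is absorbing, with reward $\mathbf 1\{k\ge cN\}$. Then
$$J_\nu(\theta)=\gamma^N\Pr\big(\mathrm{Bin}(N,Kq(\theta))\ge cN\big),\qquad J_D(0)=\gamma^N\Pr\big(\mathrm{Bin}(N,q(0))\ge cN\big).$$
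The first expression is strictly increasing in $Kq(\theta)$, which gives the claims about maximizers.

Take $\rho=\infty$ in case (a) and $\rho$ small in case (b). Every policy in Assumption 2 then has success probability at most $Kq(0)$ at each step. Coupling the trials through common uniform variables shows that its return is at most $J_\nu(0)$.

Finally, choose $N$ large and then $\gamma$ close to $1$. The law of large numbers gives $J_\nu(0)\ge1-\varepsilon$ and $J_D(0)\le\varepsilon$. ∎

## C APPENDIX C

### C.1 Proof of Lemma 7

Given $H$, the expected return is the integral of a bounded measurable function of $(\vartheta_0,\dots,\vartheta_{H-1})$ against independent $\mathcal N(\theta,vI)$ densities. We may differentiate these densities under the integral, and then average over $H$, which has all moments. With $U=\sum_{t<H}u_t$,
$$\nabla G=\frac{\mathbb E[RU]}{\sqrt v},\qquad\nabla^2G=\frac{\mathbb E[R(UU^\top-HI)]}v,\qquad\partial_vG=\frac{\mathbb E\big[R\big(\sum_t\|u_t\|^2-dH\big)\big]}{2v}.\tag{11}$$
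Consequently, for $v\ge\tau$,
$$\partial_vG-\tfrac12\Delta G=-\frac1v\,\mathbb E\Big[R\sum_{j<t<H}\langle u_j,u_t\rangle\Big]\le\frac\chi v.\tag{12}$$

Let $v=\tau+\sigma^2\omega$ and $x=\tau/\sigma^2=M^{-4}$. Then
$$\mathbb E\frac{\sigma^2}v\le\int_0^{1-x}\frac{dt}{x+t}+\int_{1-x}^\infty e^{-t}\,dt\le\ell.\tag{13}$$
A standard normal scalar $z$ has $\mathbb E|z^2-1|\le1$, so (11) gives $\|\nabla^2G\|\le\bar H/v$. Hence $W$ is twice continuously differentiable, and
$$\|\nabla^2W\|\le L/\sigma^2,\qquad L:=\bar H\ell\ge1.\tag{14}$$

For a bounded function $\varphi$ with bounded continuous derivative, integration by parts gives $\mathbb E\varphi(\omega)-\varphi(0)=\mathbb E\varphi'(\omega)$. Apply this to $\varphi(t)=G(\theta,\tau+\sigma^2t)$. By (12) and (13),
$$W(\theta)-G(\theta,\tau)=\sigma^2\,\mathbb E\,\partial_vG(\theta,v)\le\tfrac{\sigma^2}2\Delta W(\theta)+\ell\chi.$$
The definition of $\beta$ now gives (8).

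Apply the same identity to $\varphi(t)=\mathbb EW(\theta+\eta\sqrt t\,u)$. The heat equation and (8) give
$$\mathbb EW(\theta+\eta\zeta)-W(\theta)=\tfrac{\eta^2}2\,\mathbb E\Delta W(\theta+\eta\zeta)\ge p\big(\mathbb EW(\theta+\eta\zeta)-\bar J_D(\theta)-\Xi\big).$$
Since $p<1$, rearranging gives (9). ∎

### C.2 Proof of Theorem 8

**Number of episodes.** By (11) and (13), one explored episode gives an unbiased estimate $RU/\sqrt v$ of $\nabla W$, with second moment at most $dL/\sigma^2$. For i.i.d. vectors with second moment at most $S$, a geometric median of means of $O((1+S/t^2)\log(1/\delta'))$ samples is within $t$ of the mean with probability $1-\delta'$ (Minsker, 2015). So $\hat g$ costs $\tilde O(dL/\varepsilon^2)$ episodes.

All other estimates are sample means of variables in $[0,1]$. For $\bar J_D$, each episode runs a fresh candidate without noise. Each such estimate costs $\tilde O(\varepsilon^{-2})$ episodes by Hoeffding's inequality. Since $T=\tilde O(d\bar H^2/\varepsilon^3)$ and $n=\tilde O(1/\varepsilon)$, the total is $\tilde O(d^2\bar H^3/\varepsilon^5)$.

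**Progress.** Consider an idealized run, with no cap on the number of rounds, in which any inaccurate estimate in Step 1 is replaced by the exact value. It agrees with the actual run during the first $T$ rounds, except with probability $\delta/8$.

In Step 2 we have $\|\hat g-\nabla W\|\le\|\hat g\|/2$, so $\langle\nabla W,\hat g\rangle\ge\|\hat g\|^2/2$. By (14), $W$ increases by at least
$$\frac{\sigma^2\|\hat g\|^2}{4L}-\frac{\sigma^2\|\hat g\|^2}{8L}\ge\frac{\varepsilon^2}{128L}\ge\frac{p\varepsilon}8.$$
In Step 3 we have $W-\bar J_D-\Xi\ge\varepsilon/8$. By (9), $W$ increases by at least $p\varepsilon/8$ in conditional expectation.

Since $W\in[0,1]$, the expected number of further moves from any history is at most $8/(p\varepsilon)$. By Markov's inequality, each block of $\lceil16/(p\varepsilon)\rceil$ rounds reaches Step 4 with conditional probability at least $1/2$. So Step 4 is reached within $T$ rounds, except with probability $\delta/8$.

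Let $\theta$ be the idealized iterate when Step 4 is reached, or after $T$ rounds if that comes first. Optional stopping gives
$$\mathbb EW(\theta)\ge W(\theta_0).\tag{15}$$

**The output.** When Step 4 is reached,
$$\sigma\|\nabla W(\theta)\|\le\tfrac{3\varepsilon}8,\qquad\bar J_D(\theta)\ge W(\theta)-\Xi-\tfrac{3\varepsilon}8.$$
Any variable $Y\in[0,1]$ satisfies $\Pr(Y\ge\mathbb EY-\varepsilon/4)\ge\varepsilon/4$. So, except with probability $\delta/8$, some candidate has deterministic return at least $\bar J_D(\theta)-\varepsilon/4$. If the final estimates are accurate, selection loses at most $\varepsilon/8$, and
$$J_D(\hat\theta)\ge W(\theta)-\Xi-\tfrac{3\varepsilon}4.\tag{16}$$

Since $M\ge16$, we have $\ell\le M$ and hence $\tau\le\eta^2$. A candidate's displacement has the law of $\sqrt{\tau+\eta^2\omega}\,u$. Each of the events $\omega>\lambda$ and $\|u\|>\sqrt d+\sqrt{2\lambda}$ has probability at most $e^{-\lambda}$. Except with probability $2ne^{-\lambda}=\delta/8$, every displacement therefore has norm at most
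$$4\eta\lambda\sqrt d=\frac{\sigma\varepsilon}{4L}.$$
By (14), $\sigma\|\nabla W\|\le5\varepsilon/8$ on the segment from $\theta$ to $\hat\theta$. It follows that $|W(\hat\theta)-W(\theta)|\le\varepsilon/4$. Together with (16), this proves the two high-probability claims, as the five failure events have total probability below $\delta$. The claim in expectation follows from (15) and $W\in[0,1]$. ∎

## D APPENDIX D

### D.1 Proof of Proposition 2

**Part (a).** Each coordinate of $\theta$ is read in at most one decision. Hence $G(\theta,v)=\mathbb EJ_D(\theta+\sqrt v\,u)$, and $\beta=0$. This function satisfies $\partial_vG=\frac12\Delta G$, so the equality in (12) gives $\chi=0$.

**Part (b).** Condition on $H=h$ and write $\phi_t=\phi(s_t)$. Both types of horizon satisfy $\mathbb EH^2\le2\bar H^2$.

*Bound on $\chi$.* Realize the perturbations as
$$u_t=z_t\phi_t^\top+u_t'(I-\phi_t\phi_t^\top),$$
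with fresh standard Gaussian $z_t\in\mathbb R^m$ and $u_t'\in\mathbb R^{m\times k}$. The trajectory does not depend on the $u'_t$. Averaging over them gives $\mathbb E[R\sum_{j<t}\langle u_j,u_t\rangle]=\mathbb E[RS]$, where
$$S=\sum_{t<h}\langle z_t,y_t\rangle,\qquad y_t=\sum_{j<t}\langle\phi_j,\phi_t\rangle z_j.$$
The vector $y_t$ is determined before $z_t$ is drawn, so $S$ is a sum of martingale differences. By Cauchy–Schwarz and $\mathbb E\|z_j\|^4=m(m+2)$,
$$\mathbb ES^2=\sum_{t<h}\mathbb E\|y_t\|^2\le\sum_{t<h}t^2\iota^2\sqrt{m(m+2)}\le mh^3\iota^2.$$
Thus $|\mathbb E[RS]|=|\mathbb E[(R-\frac12)S]|\le\frac12mh^2\iota$. Averaging over $H$ gives $\chi\le m\bar H^2\iota$.

*Bound on $\beta$.* Compare two experiments that both play $a_t=g(s_t,\theta\phi_t+\sqrt\tau z_t)$. In the first, the $z_t$ are fresh standard Gaussians. In the second, $z_t=u\phi_t$ for one Gaussian matrix $u$. After averaging over $H$, their expected returns are $G(\theta,\tau)$ and $\mathbb EJ_D(\theta+\sqrt\tau\,u)$.

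In the second experiment, transitions depend on $u$ only through the $z_j$. Given the history and $s_t$, the matrix $u$ is therefore a standard Gaussian conditioned on $u\phi_j=z_j$ for $j<t$.

Let $\Gamma$ be the Gram matrix of $\phi_0,\dots,\phi_{h-1}$, and let $z$ have columns $z_t$. Multiplying the conditional densities shows that, where $\Gamma$ is invertible, the likelihood ratio of the second experiment to the first is
$$(\det\Gamma)^{-m/2}\exp\Big(-\tfrac12\operatorname{tr}\big[z(\Gamma^{-1}-I)z^\top\big]\Big).$$
Hadamard's inequality gives $\det\Gamma\le1$. If $\|\Gamma-I\|_F\le\frac12$, then $\|\Gamma^{-1}-I\|\le2\|\Gamma-I\|_F$, so the ratio is at least $1-\|\Gamma-I\|_F\|z\|_F^2$. The complementary event has probability at most $2\,\mathbb E\|\Gamma-I\|_F$.

With expectations taken in the first experiment, the total variation distance is thus at most
$$\mathbb E\big[\|\Gamma-I\|_F\,(2+\|z\|_F^2)\big]\le h\iota\,(mh+3)\le4mh^2\iota.$$
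Averaging over $H$ gives $\beta\le8m\bar H^2\iota$. Since $\ell\ge1$, we obtain $\ell\chi+\beta\le9\ell m\bar H^2\iota$. ∎
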